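\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\el}{\boldsymbol{\ell}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Heavy-Traffic Delay-Optimal Load Balancing from Idle Messages Alone:\\ The Exact Delay Exponent of Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best heavy-traffic delay exponent of a dispatcher that has $M$ memory states and, as in the join-idle-queue (JIQ) policy, learns only which of its $N$ servers are idle. The numbers $M$ and $N$ are fixed. Arrivals and services are bounded and i.i.d., no service process is constant, and slots without arrivals have probability bounded away from zero. Policies may be randomized and tuned to the service rates and to the spare capacity $\epsilon$. If $M<N$, the mean backlog of every policy exceeds that of the resource-pooled system by order $1/\epsilon$ or more. If $M\ge N$, the smallest possible excess is
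\[
\epsilon^{-\frac{2}{4(M-N)+3}+o(1)}.
\]
Thus idle messages suffice for heavy-traffic delay optimality exactly when the dispatcher has enough memory to store one server ID. An explicit policy attains the exponent with $O(\epsilon)$ messages per slot and no sampling or broadcasting. The lower bounds continue to hold if the dispatcher sees all queue lengths up to any fixed level.
\end{abstract}

\section{Introduction}

A load balancer assigns arriving jobs to parallel servers, and the resulting delay depends on what it knows about their queues. Push-based policies such as join-shortest-queue (JSQ) and power-of-$d$ query the servers when jobs arrive. For identical servers, both match a single pooled server to first order in heavy traffic~\cite{ES,MSY}. Pull-based policies leave it to the servers to report. The simplest is JIQ~\cite{Lu,Stolyar}, in which a server reports only that it has run out of work.

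Zhou, Wu, Tan, Sun and Shroff~\cite{ZWTSS} showed, by a two-server example, that JIQ is not heavy-traffic delay optimal. They asked for an optimal policy that keeps the advantages of JIQ. Their answer, JBT-$d$, periodically samples queue lengths and distributes a new reporting threshold. It was later shown that a static threshold also works if it grows logarithmically in heavy traffic, and that a constant threshold does not~\cite{ZTS}.

Both remedies change what the servers report. The dispatcher has a second resource, its own memory. This leads to the question studied here: \emph{if the servers send only the messages of JIQ, how much memory does heavy-traffic delay optimality require, and what is each further memory state worth?}

We answer this question for a fixed number of possibly heterogeneous servers, under Assumptions~\ref{as:A} and~\ref{as:S} below, for policies that may be tuned to the load and the service rates. Our contributions are as follows.
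\begin{itemize}
\item We find the exact memory threshold. With fewer than $N$ states no policy is heavy-traffic delay optimal, and with $N$ states there is one that is. For two servers, one bit is enough.
\item We design a family of policies called refill-idle-queue (RIQ-$k$). The policy RIQ-$k$ has $N+k$ states, and its mean backlog exceeds the pooled one by at most $\epsilon^{-2/(4k+3)-o(1)}$. The exponents are $2/3$, $2/7$, $2/11$, and so on.
\item We prove that these exponents are optimal for every $N$ and $k$. The proof assumes no symmetry or other structure, and the transition probabilities of the memory may depend on $\epsilon$ in any way.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the main theorem and describes the new policies. Section~\ref{sec:proof} gives the proofs, with four supporting lemmas proved in the Appendix.

\subsection{Related work: messages versus memory}

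\textbf{Richer messages:} The closest results are those of~\cite{ZWTSS,ZTS} described above. Logarithmic thresholds go back to~\cite{KL,TW}. Optimality can also be obtained from local estimates of the queues~\cite{ZSW}, from reports triggered by estimation errors~\cite{MK}, or from infrequent samples of all queues~\cite{LZ}. Each of these schemes uses information about long queues. The negative results in~\cite{ZWTSS,ZTS} concern particular policies without memory.

\textbf{More memory:} The persistent-idle policy~\cite{PI} combines idle messages with one stored server ID in order to stabilize heterogeneous servers. Gamarnik, Tsitsiklis and Zubeldia give memory and message requirements for vanishing delay as $N\to\infty$~\cite{GTZ1,GTZ2} and for stability with unknown rates~\cite{GTZ3}. We know of no earlier result that determines heavy-traffic delay as a function of the number of states.

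\textbf{Methods:} Our steady-state identities use the drift method of~\cite{ES} and its transform version~\cite{HM}. The proof for $M<N$ builds on the quadratic drift argument of~\cite{ZWTSS}. Leaving a boundary by one large move is the idea of impulse control~\cite{HST}, and using rare random transitions in place of memory goes back to~\cite{HC}. The lower bound for $M\ge N$ uses a change of measure and an elimination of states in the spirit of~\cite{FW}.

\subsection{Notations}
Vectors in $\mathbb{R}^N$ are bold, $\norm{\cdot}$ is the Euclidean norm, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change from line to line but never depend on $\epsilon$ or on the policy. All estimates are for small $\epsilon$, and $\Lambda=\log(1/\epsilon)$.

We write $f\preceq g$ if $f\le\epsilon^{-o(1)}g$, and $f\ll g$ if $f\le\epsilon^{a}g$ for some fixed $a>0$. A quantity is \emph{negligible} if it is $O(\epsilon^a)$ for every $a$. Large numbers are rounded to integers when needed.

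\section{Model and Definitions}\label{sec:model}

\subsection{Model Description}
We use the slotted model of~\cite{ZWTSS} with $N\ge2$ servers. In slot $t$, a batch of $A(t)$ jobs arrives and is sent to one server. If $A_i(t)$ jobs are sent to server $i$ and it offers $S_i(t)$ units of service, then
\[
Q_i(t+1)=[Q_i(t)+A_i(t)-S_i(t)]^+=Q_i(t)+A_i(t)-S_i(t)+U_i(t),
\]
where $U_i(t)$ is the unused service. Put $W=\sum_iQ_i$, $U=\sum_iU_i$ and $\xi=A-\sum_iS_i$.

\begin{assumption}[Arrival Process]\label{as:A}
The $A(t)$ are i.i.d.\ integers in $[0,A_{\max}]$ with mean $\mu_\Sigma-\epsilon$, and $\PP(A(t)=0)\ge p_0>0$. The constants $A_{\max}$ and $p_0$ do not depend on $\epsilon$.
\end{assumption}

\begin{assumption}[Service Process]\label{as:S}
For each $i$, the $S_i(t)$ are i.i.d.\ integers in $[0,S_{\max}]$ with mean $\mu_i$ and variance $\nu_i^2>0$, and their law does not depend on $\epsilon$. The service and arrival processes are mutually independent. We write $\mu_\Sigma=\sum_i\mu_i$.
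\end{assumption}

\subsection{Definitions}

\begin{definition}[Finite-memory Policy]
Fix integers $M\ge1$ and $K\ge0$. A policy in $\Pi_{M,K}$ has a memory state $m(t)\in\{1,\dots,M\}$. In slot $t$, the destination of the batch and the next state $m(t+1)$ are drawn from a joint distribution that depends only on
\[
m(t),\qquad A(t),\qquad\text{and}\qquad\big(\min\{Q_i(t),K+1\}\big)_{i=1}^N .
\]
These distributions may be chosen with full knowledge of $\epsilon$ and of the arrival and service laws.
\end{definition}

For $K=0$ the dispatcher sees the current set of idle servers, as in JIQ. It has no clock and receives no other notice of departures. The pair $(\Q(t),m(t))$ is a Markov chain.

\begin{definition}[Excess Backlog]
Let $\overline q$ have the stationary law of the resource-pooled queue $q(t+1)=[q(t)+\xi(t)]^+$. The excess of a policy under a stationary distribution is $\Delta=\E W-\E\overline q$. We denote by $\Delta^*_{M,K}(\epsilon)$ the infimum of $\Delta$ over all policies in $\Pi_{M,K}$ and all their stationary distributions.
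\end{definition}

The process $W$ dominates the pooled queue, so $\Delta\ge0$. By Little's law, $\Delta/(\mu_\Sigma-\epsilon)$ is the excess mean delay.

\begin{definition}[Heavy-traffic Delay Optimality]
A family of policies indexed by $\epsilon$ is heavy-traffic delay optimal if $\epsilon\Delta\to0$ as $\epsilon\downarrow0$.
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{The Best Delay in the Class $\Pi_{M,K}$}

Let $\B=\{\Q:\min_iQ_i\le K+S_{\max}\}$, and call $t$ a \emph{boundary slot} if $\Q(t)\in\B$. In all other slots no service is unused and the observation of the queues is constant. The first lemma ties the excess to the boundary slots.

\begin{lemma}\label{lem:id}
Every stationary distribution with $\E W<\infty$ satisfies the following.
\begin{enumerate}[(a)]
\item $\Delta=\epsilon^{-1}\E[W(t+1)U(t)]+O(1)$. Also, $\E\overline q=\Theta(1/\epsilon)$.
\item $\PP(\Q\in\B)\le C\epsilon$ and $\E[W;\Q\in\B]\le C\epsilon(\Delta+1)$.
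\item $\PP(W\le w)\le C\epsilon w$ for $w\ge1$. There are constants $0<c_1<C_1$ such that $\PP(c_1w\le W\le C_1w)\ge c\epsilon w$ whenever $C(\Delta+1)\le w\le1/\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:A} and~\ref{as:S} hold, and fix $N\ge2$, $M\ge1$ and $K\ge0$.
\begin{enumerate}[(i)]
\item If $M<N$, then $\Delta^*_{M,K}(\epsilon)=\Theta(1/\epsilon)$.
\item If $M\ge N$, then
\[
\lim_{\epsilon\downarrow0}\frac{\log\Delta^*_{M,K}(\epsilon)}{\log(1/\epsilon)}=\frac{2}{4(M-N)+3}.
\]
\end{enumerate}
In particular, $\Pi_{M,K}$ contains a heavy-traffic delay optimal family if and only if $M\ge N$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
The backlog is of order $w$ for a fraction $\epsilon w$ of the time, and an idle slot at this level costs about $w$. By Lemma~\ref{lem:id}, an excess $\Delta$ therefore allows about $\Delta$ idle slots per $w^2$ slots at each level $w\le1/\epsilon$.

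Without memory, a queue that empties does so about $w$ times before it drifts away. This is affordable up to $w=\Delta$. Now add a state that shifts traffic for a geometric time of mean $J$. If $J<w$, the queue then escapes with probability about $J/w$. If $J>w$, the shift stops before another queue empties with probability about $w/J$. One state thus covers the levels from $J/\Delta$ to $J\Delta$, and $k$ such states cover all levels up to $G=\Delta^{2k+1}$.

Another $N$ states are needed to steer $N$ queues at all. They can keep $N-1$ queues at order $G$, at the price of one idle slot per $G^2$ slots. This is affordable up to $w=G\sqrt\Delta$. Setting $G\sqrt\Delta=1/\epsilon$ gives the exponent. Section~\ref{sec:proof} proves that this can be achieved and that no other use of the states does better.
\end{proof}

\subsection{Important Policies in $\Pi_{M,K}$}

Weighted random routing and JIQ belong to $\Pi_{1,0}$. Joining a queue below a constant threshold $K$ is a policy in $\Pi_{1,K}$. By Theorem~\ref{thm:main}(i), none of them is heavy-traffic delay optimal, for any $N\ge2$ and any choice of routing weights. This complements the example of~\cite{ZWTSS}, in which service is constant.

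Round robin and persistent-idle belong to $\Pi_{N,0}$, so the memory they use is already enough for optimality. JSQ and JBT-$d$ compare queues of unbounded length and belong to no class $\Pi_{M,K}$.

\subsection{Designing New Policies in $\Pi_{M,0}$}

Fix $k\ge0$. Server $N$ will hold most of the backlog when the backlog is large. Put
\[
L=\epsilon^{-2/(4k+3)},\quad G=L^{2k+1},\quad\rho=e^{-\sqrt\Lambda},\quad\eta=\frac1{24N^2},\quad\mathbf d=(1,\dots,1,-(N-1)),
\]
and $\alpha=\min_i\mu_i/(2N)$. Note that $\epsilon G\ll1$ and $G^{-2}=\epsilon^2L\ll\epsilon$. The $N+k$ memory states, which we call modes, are listed in Table~\ref{tab:modes}.

\begin{table}[h]
\centering
\caption{The modes of RIQ-$k$}\label{tab:modes}
\begin{tabular}{|l|c|c|}
\hline
Mode & Traffic shift $\mathbf z$ & Mean lifetime\\ \hline
rest & $-\mathbf d/G$ & $\infty$\\ \hline
refill $i$, \ $1\le i<N$ & $\alpha(\mathbf e_i-\mathbf e_N+\eta\mathbf d)$ & $G$\\ \hline
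drain $l$, \ $1\le l\le k$ & $-\alpha\mathbf d$ & $L^{2l}$\\ \hline
\end{tabular}
\end{table}

\begin{definition}
The refill-idle-queue policy RIQ-$k$ performs three steps in each slot.
\begin{enumerate}
\item \emph{Reset.} If $k\ge1$ and server $N$ is idle, the mode becomes drain $l$, where each $l<k$ has probability $\rho$ and $l=k$ has the remaining probability. Otherwise, if some server $i<N$ is idle, the mode becomes refill $i$ for the smallest such $i$.
\item \emph{Routing.} The batch goes to server $i$ with probability $(\mu_i+z_i)/\mu_\Sigma$.
\item \emph{Expiry.} The mode returns to rest with probability equal to the inverse of its mean lifetime.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:riq}
Under Assumptions~\ref{as:A} and~\ref{as:S}, for each fixed $k$ and all small $\epsilon$, RIQ-$k$ has a unique stationary distribution, and its excess satisfies $\Delta\preceq\epsilon^{-2/(4k+3)}$.
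\end{proposition}

\subsection{Features of RIQ-$k$}
The servers behave as under JIQ, and the dispatcher never sends a query or a threshold. Jobs are routed without waiting. By Lemma~\ref{lem:id}(b), there are $O(\epsilon)$ messages per slot. Beyond the list of idle servers, the policy needs $\lceil\log_2(N+k)\rceil$ bits of writable memory. Its fixed probabilities do depend on the service rates and on $\epsilon$.

\section{Proof of Main Results}\label{sec:proof}

Since $\Pi_{M,0}\subseteq\Pi_{M,K}$, Proposition~\ref{prop:riq} gives the upper bound in Theorem~\ref{thm:main}(ii). We prove part (i), then the lower bound in part (ii), and then the proposition. For lower bounds we may assume $\E W<\infty$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Outside $\B$, the mean increment of $\Q$ depends only on the memory state, so it takes at most $N-1$ values. Let $\mathbf u$ be a unit vector orthogonal to all of them. The drift of $\inner{\mathbf u}{\Q}^2$ is at least $\min_i\nu_i^2$ outside $\B$ and at least $-C(W+1)$ on $\B$. Its stationary mean is zero, as explained in Appendix~\ref{app:id}. Lemma~\ref{lem:id}(b) now gives $c\le C\epsilon(\Delta+1)$.

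Conversely, routing with probabilities $\mu_i/\mu_\Sigma$ produces $N$ single-server queues with spare capacities $\epsilon\mu_i/\mu_\Sigma$. Each has mean length $O(1/\epsilon)$.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}(ii)}

Let $k=M-N$, and suppose that the bound fails. Then, along a sequence $\epsilon\downarrow0$, there are policies and stationary distributions for which $D=\Delta+2$ satisfies
\begin{equation}\label{eq:hyp}
D^{2k+3/2}\ll1/\epsilon.
\end{equation}
We pass to subsequences freely. In particular, any two quantities that we compare satisfy $f\ll g$ or $g\preceq f$. Put $D'=\lceil D\Lambda\rceil$.

\paragraph{Windows.} We test the policy against changes in the service rates that are too small to detect reliably. Given a scale $w$ and a vector $\y\perp\mathbf1$ that stays bounded as $\epsilon\downarrow0$, define $\PP^{\y}$ by multiplying the probability of $S_i=s$ by $1-y_i(s-\mu_i)/(w\nu_i^2)$. This lowers the mean service vector by $\y/w$. Over $w^2$ slots the likelihood ratio has second moment at most $e^{C\norm\y^2}$. Hence, for events $E$ determined by these slots,
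\begin{equation}\label{eq:cs}
\PP^{\y}(E)\le e^{C\norm\y^2}\sqrt{\PP(E)}.
\end{equation}

\begin{lemma}\label{lem:window}
Let $D\ll w\ll1/\epsilon$. There are an initial state with $\Q(0)\in\B$ and a stopping time $\zeta\le w^2$ with the following properties: $\norm{\Q(t)}\le Cw$ for $t\le\zeta$; at most $D'$ boundary slots precede $\zeta$; and $\E^{\y}\zeta\ge cw^2$ for every bounded $\y$ and all small $\epsilon$. The constants $c,C$ do not depend on $\y$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

We call the path up to $\zeta$ the \emph{window at scale $w$}.

\paragraph{Cycles.} The \emph{free process} follows the dynamics that hold outside $\B$, forever. Its memory and routing are independent of the services. Let $\X(t)$ be the displacement of its queue vector. For a nonempty set $R$ of memory states, let $\tau_R\ge0$ be the time at which the free memory first lies in $R$. Define
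\[
J(R)=1+\max_m\E_m\Big[\sup_{t\le\tau_R}\norm{\X(t)}\Big]\in[1,\infty],\qquad J_j=\min_{|R|=M-j}J(R).
\]
Thus $J_0=1$. Fix $R$ with $J(R)\le1/\epsilon$, and put
\[
J=\Lambda^2J(R),\qquad w_0=DJ.
\]
Call a scale $w$ \emph{admissible} if $w_0\ll w\ll1/\epsilon$.

A \emph{cycle from $m\in R$} is the free process started in $m$ and run until the first positive time at which its memory is in $R$. It is a \emph{switch} if it ends in a state other than $m$.

From any state, Markov's inequality shows that $R$ is reached within displacement $2J(R)$ with probability at least $1/2$. Also, $\PP(\norm{\X(t)}\le2J(R))\le1/4$ at $t=CJ(R)^2$, by the central limit theorem for one server's services, conditionally on the arrivals and routing. So $\PP(\tau_R>CJ(R)^2)\le3/4$. Restarting gives exponential tails for both displacement and time.

Hence, except with negligible probability, every cycle and every initial trip to $R$ stays within distance $J$ and lasts at most $J^2$ slots. By~\eqref{eq:cs} this also holds under $\PP^{\y}$ at an admissible scale. We treat these bounds as sure. Formally, we cut a cycle or trip before it can violate them and stop the window there. This changes the probabilities and moments of cycle variables by negligible amounts, which the estimates below absorb.

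For a cycle from $m$, let $t_m$ be its mean duration, $t_m\vv_m$ its mean displacement, and $t_mr_{mm'}$ the probability that it ends in $m'\ne m$. Put $r_m=\sum_{m'\ne m}r_{mm'}$ and $\delta_m=\norm{\vv_m}$. Coordinate $i$ of the displacement has second moment at least $ct_m$, because of the independent service noise. Under $\PP^{\y}$, the numbers $t_m$ and $r_{mm'}$ are unchanged and $\vv_m$ becomes $\vv_m+\y/w$.

Consider the window at an admissible scale. An \emph{excursion} is a maximal interval of non-boundary slots in it, and there are at most $D'$ of them. Each consists of a trip to $R$ followed by cycles. We complete an unfinished cycle by an independent continuation of the free process, and we list all cycles in order. Given the past, each listed cycle has the law of a cycle from its starting state.

Boundary slots, initial trips and completions account for displacement $O(D'J)=o(w)$ and time $O(D'J^2)=o(w^2)$. Therefore any run of consecutive listed cycles has total displacement at most $Cw$ and total duration at most $Cw^2$. Let $H_m$ be the expected total duration of the cycles from $m$. Lemma~\ref{lem:window} and Wald's identity give, under $\PP^{\y}$,
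\begin{equation}\label{eq:balance}
cw^2\le\sum_{m\in R}H_m\le Cw^2,\qquad\Big\lVert\sum_{m\in R}H_m(\vv_m+\y/w)\Big\rVert\le Cw,
\end{equation}
with constants independent of $\y$. We take $\y=\mathbf 0$ unless stated otherwise.

We also use the following fact. If the partial sums of i.i.d.\ vectors $\bXi_j$ have norm at most $a$ up to an integrable stopping time $\kappa$, then
\begin{equation}\label{eq:wald}
\norm{\E\bXi}\,\E\kappa\le a,\qquad\E\norm{\bXi}^2\,\E\kappa\le3a^2.
\end{equation}
The first bound is Wald's identity. The second follows from the first by expanding the squared norm of the sum.

A \emph{sojourn in $m$} is a maximal run of consecutive cycles from $m$ within one excursion. Put $h_m(w)=\min\{w^2,w/\delta_m\}$.

\begin{lemma}\label{lem:soj}
At an admissible scale, the following hold conditionally on the past at the start of a sojourn in $m$. In (b)--(d), the sojourn is the first of its excursion.
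\begin{enumerate}[(a)]
\item Its mean duration is at most $Ch_m(w)$.
\item Suppose cycles from $m$ are marked with probability $\gamma t_m$, the pairs (cycle, mark) being i.i.d. Then it contains a marked cycle with probability at most $CJ(\delta_m+\sqrt\gamma)$. Under $\PP^{\y}$ the same holds with $\delta_m+\norm\y/w$ in place of $\delta_m$.
\item Its mean duration is at most $CJw$.
\item If $|R|\ge2$, it contains a switch with probability at most $Cw/J(R\setminus\{m\})$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:soj}.\end{proof}

The next lemma shows that each of the first $k$ states gains at most a factor $D^2$.

\begin{lemma}\label{lem:scales}
Under~\eqref{eq:hyp}, $J_j\preceq D^{2j}$ for $0\le j\le k$.
\end{lemma}
\begin{proof}
The case $j=0$ is clear. Suppose that $j<k$, $J_j\preceq D^{2j}$ and $J_{j+1}\gg D^{2j+2}$. Let $R$ attain $J_j$, and choose $w$ with
\[
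D^{2j+1}\ll w\ll\min\{1/\epsilon,\,J_{j+1}/D\}.
\]
This scale is admissible. By Lemma~\ref{lem:soj}(d), the window contains a switch with probability at most $CD'w/J_{j+1}=o(1)$. Without a switch, every sojourn is the first of its excursion. By Lemma~\ref{lem:soj}(c), $\sum_mH_m\le CD'Jw+o(w^2)=o(w^2)$. This contradicts~\eqref{eq:balance}.
\end{proof}

From now on $R$ attains $J_k$, so $|R|=N$. By Lemma~\ref{lem:scales} and~\eqref{eq:hyp}, we can fix $w_1$ with
\begin{equation}\label{eq:w1}
w_0\sqrt D\ll w_1\ll1/\epsilon.
\end{equation}
We derive a contradiction in six steps.

\paragraph{Step 1: one state dominates at every admissible scale.}
Let $\mathbf V_m$ be the projection of $\vv_m$ on $\mathbf1^\perp$, and let $p_m=H_m/\sum_{m'}H_{m'}$. By~\eqref{eq:balance}, under $\PP^{\y}$,
\begin{equation}\label{eq:hull}
\Big\lVert\sum_mp_m\mathbf V_m+\y/w\Big\rVert\le C_2/w.
\end{equation}
The $N$ points $\mathbf V_m$ are affinely independent. Otherwise $\inner{\mathbf u}{\mathbf V_m}$ would be the same for all $m$, for some unit vector $\mathbf u\perp\mathbf1$, and one of $\y=\pm2C_2\mathbf u$ would violate~\eqref{eq:hull}.

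Write the barycentric coordinates of $\mathbf x\in\mathbf1^\perp$ with respect to these points as $\beta_m+\inner{\mathbf g_m}{\mathbf x}$. Then
\[
\big|p_m-\beta_m+\inner{\mathbf g_m}{\y}/w\big|\le C_2\norm{\mathbf g_m}/w.
\]
Taking $\y=2C_2\mathbf g_m/\norm{\mathbf g_m}$ and using $p_m\ge0$ gives $C_2\norm{\mathbf g_m}/w\le\beta_m$. The $\beta_m$ sum to one, so $\norm{\mathbf g_m}\le Cw$ at every admissible scale. Applying this at the scale $\sqrt{w_0w}$ shows that $\norm{\mathbf g_m}=o(w)$. Hence $p_m=\beta_m+o(1)$ at every admissible scale.

Fix $m$ with $\beta_m\ge1/N$, and write $r=r_m$ and $\delta=\delta_m$. We have shown that
\begin{equation}\label{eq:dom}
H_m\ge cw^2\quad\text{at every admissible scale.}
\end{equation}

\paragraph{Step 2: a conservation law.}
By affine independence, there are $\el\perp\mathbf1$ and $b\in\mathbb R$ such that $\inner{\el}{\vv_{m'}}+b$ equals $r_{m'm}$ for $m'\ne m$ and equals $-r$ for $m'=m$. For a cycle with displacement $\X$ and duration $\tau$, let $\chi=1$ if it switches into $m$, $\chi=-1$ if it switches out of $m$, and $\chi=0$ otherwise. Then
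\[
\psi=\chi-\inner{\el}{\X}-b\tau
\]
has mean zero from every starting state. Summing over the listed cycles under $\PP^{\y}$ gives
\begin{equation}\label{eq:cons}
\E^{\y}\sum\chi=\big(b-\inner{\el}{\y}/w\big)\sum_{m'}H_{m'}+O(\norm\el w).
\end{equation}

Let $F$ count the excursions whose first sojourn is in $m$ and contains a switch. The sum of $\chi$ over one excursion lies in $\{-1,0,1\}$, and it is $-1$ only for an excursion counted by $F$. So $-F\le\sum\chi\le D'$ and $F\le D'$.

Let $\y^*$ point along $\el$ and have a large constant norm, with $\y^*=\mathbf 0$ if $\el=\mathbf 0$. Using~\eqref{eq:cons} with $\y^*$ and with $\mathbf 0$, we obtain
\begin{equation}\label{eq:ell}
\norm\el w\le C\big(|b|w^2+\E^{\y^*}F\big),\qquad|b|w^2\le C\big(D'+\norm\el w\big).
\end{equation}
Apply the first inequality at $w_1$ and the second at an admissible $w_2\gg w_1$. This gives $|b|w_2^2\le C(|b|w_1w_2+D'w_2/w_1)$. Therefore $|b|\le CD'/w_1^2$, and by~\eqref{eq:w1},
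\begin{equation}\label{eq:b}
|b|\ll w_0^{-2}.
\end{equation}

\paragraph{Step 3: the dominant state is left often.}
Suppose that $rh_m(w_0)\ll1$. Choose an admissible $w$ so close to $w_0$ that $rh_m(w)\ll1$ and $|b|w^2\ll1$. Under any $\PP^{\y}$, the expected number of switches out of $m$ is $rH_m\le Crw^2$, and this also bounds $\E^{\y}F$. By~\eqref{eq:ell} and~\eqref{eq:cons}, the expected number of switches into $m$ is at most $Crw^2+o(1)$.

Every sojourn in $m$ is the first of its excursion or follows such a switch. Lemma~\ref{lem:soj}(a) and (c) give
\[
H_m\le CD'Jw+Ch_m(w)\big(rw^2+o(1)\big)=o(w^2),
\]
contrary to~\eqref{eq:dom}. Hence $rh_m(w_0)\succeq1$, that is,
\begin{equation}\label{eq:short}
\sqrt r\succeq1/w_0,\qquad\delta\preceq rw_0.
\end{equation}

\paragraph{Step 4: the fluctuations of the switches must be absorbed.}
Let $w$ be admissible, so that $1/w\ll\sqrt r$. Apply Lemma~\ref{lem:soj}(b) with the switches as marks. Under both $\PP$ and $\PP^{\y^*}$, each excursion is counted by $F$ with conditional probability at most $f=\min\{1,CJ(\delta+\sqrt r)\}$. Put
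\[
\Gamma=1+|b|w^2+D'f.
\]
Then $\E F^2\le\Gamma^2$, and $\norm\el w\le C\Gamma$ by~\eqref{eq:ell}. We claim that
\begin{equation}\label{eq:fluct}
w\min\{\sqrt r,1/J\}\le C\Gamma.
\end{equation}

This is immediate if $\norm\el J\ge1/4$. Otherwise, since $|b|J^2=o(1)$, every switch out of $m$ has $\psi\le-1/2$. Define $Z_0=0$ and $Z_j=(Z_{j-1}-\psi_j)^+$ along the listed cycles. The sum of $\psi$ over any run of consecutive cycles is at least $-F-2-C\norm\el w-C|b|w^2$. Hence $Z_j\le F+C\Gamma$. Moreover,
\[
Z_j^2\ge Z_{j-1}^2-2Z_{j-1}\psi_j+\big(\min\{\psi_j,0\}\big)^2.
\]
Summing and taking expectations gives $rH_m/4\le C\Gamma^2$. With~\eqref{eq:dom}, this proves~\eqref{eq:fluct}.

Suppose that $\sqrt r\ge1/J$, and choose an admissible $w$ with $|b|w^2\ll1$. Then~\eqref{eq:fluct} gives $w\le CJD'\preceq w_0$, which is impossible. So $\sqrt r<1/J$.

\paragraph{Step 5: the drift of the dominant state is limited.}
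Work at the scale $w_1$. Start the free process in $m$. Let $\bXi$ be its displacement at the end of the first cycle that either ends in $m$ or leaves it farther than $Cw_1$ from its start. Here $C$ is so large that no excursion survives the second event.

Within an excursion, each cycle from $m$ starts a fresh copy of $\bXi$, completed by the free process if necessary. The next cycle from $m$, if there is one, starts where that copy ends. Apply~\eqref{eq:wald} to each of the at most $D'$ excursions. By~\eqref{eq:dom} they contain at least $cw_1^2/t_m$ cycles from $m$ in expectation, so
\[
\norm{\E\bXi}\le CD't_m/w_1,\qquad\E\norm{\bXi}^2\le CD't_m.
\]
The vector $\bXi$ equals the displacement of its first cycle unless that cycle is a switch, which has probability $rt_m$. By the Cauchy--Schwarz inequality,
\[
\delta t_m\le\norm{\E\bXi}+\big(rt_m\E\norm{\bXi}^2\big)^{1/2}+rt_mJ.
\]
Divide by $t_m\sqrt r$ and use~\eqref{eq:short}, \eqref{eq:w1} and $J\sqrt r<1$. We obtain
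\[
s:=1+\delta/\sqrt r\preceq Dw_0/w_1+\sqrt D\preceq\sqrt D.
\]

\paragraph{Step 6: conclusion.}
By Step 5 and~\eqref{eq:w1}, the scale $w=\epsilon^{-a}w_0s$ is admissible for every small $a>0$. At this scale, $w\sqrt r=\epsilon^{-a}w_0(\delta+\sqrt r)\gg1+D'f$. So~\eqref{eq:fluct} forces $w\sqrt r\le C|b|w^2$. By~\eqref{eq:short},
\[
|b|\ge\frac{c\,\epsilon^a\,r}{w_0(\delta+\sqrt r)}\succeq\frac{\epsilon^a}{w_0^2}.
\]
For small $a$ this contradicts~\eqref{eq:b}.\qed

\subsection{Proof of Proposition~\ref{prop:riq}}

Call a slot \emph{idle} if it begins with an idle server, and \emph{active} if its mode after the reset is not rest. Unused service in one slot makes the next slot idle. By Lemma~\ref{lem:id}(a), it suffices to prove stability with finite mean and to bound $\E[W;\text{idle}]$.

In each slot, the increment of $\Q$ is the sum of $\mathbf z+O(\epsilon)$, a bounded martingale increment, and the nonnegative unused service. Call an interval \emph{regular} if two conditions hold:
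\begin{itemize}
\item the martingale changes by at most $\Lambda\sqrt u$ over every subinterval of length $u$;
\item no mode persists without a reset for more than $\Lambda^2$ times its mean lifetime.
\end{itemize}
By Azuma's inequality and the geometric tail, an interval of length polynomial in $1/\epsilon$ is regular except with negligible probability, from any initial state.

\paragraph{Step 1: the first $N-1$ queues stay short.}
Fix $i<N$ and let $Y=Q_i-2\eta\sum_{j<N}Q_j$. Apart from unused service, $Y$ has drift at most $-c/G$ in every mode other than refill $i$. Unused service at other queues does not increase $Y$. Also, $Y\le0$ when $Q_i=0$, and refill $i$ can be entered only then.

After the reset in each slot, let $\Phi=2e^{\theta Y}$ in mode refill $i$ and $\Phi=e^{\theta Y}$ otherwise. Here $\theta=c'/G$ with $c'$ small. Disregard the event $Q_i(t+1)=0$, on which $\Phi(t+1)\le2$. In mode refill $i$, the mean of $\Phi$ is multiplied by at most $(1+C\theta)(1-1/(2G))$. In the other modes it is multiplied by at most $1-c\theta/G+C\theta^2$. Thus
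\[
\E\Phi(t+1)\le(1-c/G^2)\,\E\Phi(t)+2.
\]
The $N-1$ versions of $Y$ sum to at least $(W-Q_N)/2$. Starting from the empty system, we get for all $t$ and $x\ge0$
\begin{equation}\label{eq:tail}
\PP\big(W(t)-Q_N(t)>xG\big)\le CG^2e^{-cx}.
\end{equation}

\paragraph{Step 2: large backlogs and stability.}
Suppose that $Q_N\ge G\Lambda^3$ at a stopping time $\sigma$, and that the next $G^2$ slots are regular. Until server $N$ is idle, only rest and refill modes occur after the first idle slot. Every queue $i<N$ has drift at least $c$ in refill modes and at least $-2/G$ at rest. Hence at most $CG\Lambda$ refill slots lie between the first and last idle slots, and there are at most $CG\Lambda^2$ refill slots in total. It follows that server $N$ stays busy throughout.

The maximal stretches of refill slots have independent geometric lengths of mean $G$. So there are at most $C\Lambda^2$ of them, except with negligible probability. By regularity, a stretch has idle slots only among its first $C\Lambda^2$ slots. The $G^2$ slots therefore include at most $C\Lambda^4$ idle slots, and $W$ stays within a factor two of $W(\sigma)$.

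Divide time into blocks of $G^2$ slots, and apply this at the first $\sigma$ in each block with $Q_N\ge G\Lambda^3$. Slots with $W\ge2G\Lambda^3$ and $Q_N<G\Lambda^3$ have $W\le2(W-Q_N)$, so their contribution is negligible by~\eqref{eq:tail}. Averaged over time, up to a bounded error from the last two blocks,
\begin{equation}\label{eq:high}
\E[W;\text{idle},\,W\ge2G\Lambda^3]\le C\Lambda^4G^{-2}\,\E W+\text{negligible}.
\end{equation}

The mean increment of $W^2$ in slot $t$ is at most $-2\epsilon\E W(t)+C+C\E[W(t+1);\,t+1\text{ idle}]$. Since $\Lambda^4G^{-2}\ll\epsilon$, summing over $t$ and using~\eqref{eq:high} shows that the time averages of $\E W(t)$ are bounded. So a stationary distribution with finite mean exists. It is unique, because the empty system can be reached from every state and its reset erases the previous mode. The bounds~\eqref{eq:tail} and~\eqref{eq:high} hold for it as well.

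From now on we work in steady state. Since $\E W\le C/\epsilon+\Delta$, the right side of~\eqref{eq:high} is at most $C\Lambda^4\epsilon L+o(\epsilon)\Delta$. By Lemma~\ref{lem:id}(b), idle slots with $W\le2L\Lambda^3$ contribute at most $C\epsilon L\Lambda^3$. This completes the proof for $k=0$, where $G=L$.

\paragraph{Step 3: reduction for intermediate backlogs.}
Let $k\ge1$, $L\le w\le2G\Lambda^3$ and $T=w^2/\Lambda^3$. A \emph{run} starts at an idle slot with $W\in[w,2w]$. It ends after $T$ slots, or when $W>3w$, or when regularity first fails. We will show that the expected number $I$ of idle slots in a run satisfies, uniformly in $w$ and the initial state,
\begin{equation}\label{eq:I}
I\preceq L.
\end{equation}

This suffices. In a regular block of $T$ slots, $W$ never falls by more than $w/4$. So a block that meets $[w,2w]$ starts with $W\le3w$, and it does not return to $[w,2w]$ after exceeding $3w$. By Lemma~\ref{lem:id}(c) and~\eqref{eq:I},
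\[
\E[W;\text{idle},\,w\le W\le2w]\preceq w\cdot\epsilon w\cdot L/T\preceq\epsilon L.
\]
There are $O(\Lambda)$ dyadic values of $w$. Adding Step 2 gives $\Delta\preceq L$.

During a run we have $3w/4\le W\le3w$. The next lemma prevents idle slots from accumulating when several queues are nearly empty at once.

\begin{lemma}\label{lem:corner}
Within a run, any interval of at most $w$ consecutive active slots contains at most $C\Lambda^{N+1}$ idle slots.
\end{lemma}
\begin{proof}See Appendix~\ref{app:corner}.\end{proof}

Since $\rho\Lambda^{N+1}\to0$, with probability $1-o(1)$ no reset in such an interval selects a mode drain $l$ with $l<k$.

\paragraph{Step 4: proof of~\eqref{eq:I} for $w\le L^{2k}\Lambda^3$.}
Put $x=w/\Lambda^{N+6}$. Call a slot \emph{good} if it begins with $Q_N=0$ and $Q_i\ge x$ for all $i<N$.

Starting at any idle slot, follow the system until it comes to rest or has spent $w/\Lambda^4$ slots in drain modes. The queue $Q_N$ has drift at most $-\alpha$ in refill modes, and any unused service at server $N$ is followed by a drain slot. So this takes at most $Cw$ slots, of which at most $C\Lambda^{N+1}$ are idle. The probability of coming to rest first is at most $w/(\Lambda^4L^{2k})+Cw/G+o(1)=o(1)$.

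If the system does not come to rest, some stretch of drain slots starts with $Q_N=0$ and lasts $cw/\Lambda^{N+5}$ slots without another idle slot. All queues $i<N$ fall linearly during this stretch, so its first slot is good. Thus, with probability at least $1/2$, a good slot or the end of the run occurs within $C\Lambda^{N+1}$ idle slots.

Now start at a good slot. Choose $l\in\{1,\dots,k\}$ with $L^{2l-1}\le w\le L^{2l+1}$. Put $h=\min\{L^{2l},c'x\}$, with $c'$ so small that no queue can change by $x/4$ in $h$ slots. Consider the following events in turn.
\begin{enumerate}
\item The reset selects drain $l$. This has probability at least $\rho$.
\item The mode expires after between $h/2$ and $h$ slots, $Q_N$ stays positive until then, and $Q_N\ge ch$ at that time. Since $Q_N$ has constant positive drift, this has probability at least $ch/L^{2l}$.
\item The random walk that $Q_N$ follows at rest reaches $x$ before it reaches zero. Its drift is positive, so by optional stopping this has probability at least $ch/x$.
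\end{enumerate}
On a regular interval at rest, no queue changes by $x/4$ in $cx^2/\Lambda^2$ slots. Hence these events produce $cx^2/\Lambda^2$ consecutive slots that are not idle. Their joint probability is at least
\[
\frac{c\rho h^2}{L^{2l}x}\succeq\min\Big\{\frac{L^{2l}}w,\frac w{L^{2l}}\Big\}\ge\frac1L.
\]

We have described a trial that starts at any idle slot and uses at most $C\Lambda^{N+1}$ idle slots. With conditional probability $\succeq1/L$, it produces such a gap or reaches the end of the run. A run has room for at most $CT\Lambda^2/x^2\preceq1$ gaps. This proves~\eqref{eq:I} in this range.

\paragraph{Step 5: proof of~\eqref{eq:I} for $w>L^{2k}\Lambda^3$.}
Let $T_r$ and $T_d$ be the expected numbers of refill and drain slots in a run. Put $V=\norm\Q^2+2Q_iQ_N$ in mode refill $i$, and $V=\norm\Q^2$ in the other modes. Refill $i$ is entered only when $Q_i=0$, so changes of mode never increase $V$. Each unit of unused service increases $V$ by at most $Cw$. The remaining drift of $V$ is bounded as follows.
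\begin{itemize}
\item At rest it is at most $C(1+w/G)\le C\Lambda^3$.
\item In mode refill $i$ it is at most $12N\eta\alpha w+C$, because $V$ is constant along $\mathbf e_i-\mathbf e_N$.
\item In a drain mode it is at most $-2\alpha(W-NQ_N)+C\le-\alpha w$, because regularity gives $Q_N\le CL^{2k}\Lambda^2=o(w)$.
\end{itemize}
Optional stopping for $V$ and for $Q_N$ gives
\[
T_d\le12N\eta T_r+C(w+I),\qquad T_r\le NT_d+C(w+I).
\]
Since $12N^2\eta=1/2$, we get $T_r+T_d\le C(w+I)$.

Define a trial that starts at an idle slot and lasts until the system comes to rest, or for $L^{2k}/4$ slots. By Lemma~\ref{lem:corner}, it contains at most $C\Lambda^{N+1}$ idle slots. With conditional probability at least $1/2$, it has full length or reaches the end of the run. Covering all idle slots by successive trials yields
\[
I\le C\Lambda^{N+1}\Big(1+\frac{w+I}{L^{2k}}\Big).
\]
As $L^{2k}\gg1$, it follows that $I\preceq w/L^{2k}\preceq L$.\qed

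\section{Conclusion}
For a fixed number $N$ of servers under Assumptions~\ref{as:A} and~\ref{as:S}, the messages of JIQ support heavy-traffic delay optimality exactly when the dispatcher has at least $N$ memory states. With $N+k$ states, the optimal excess backlog has exponent $2/(4k+3)$, and RIQ-$k$ attains it. Seeing the queues up to a larger fixed level does not change the exponent, whereas every additional state does. We have not determined the subpolynomial factor, and our policies use the values of the load and the service rates.

\begin{thebibliography}{99}\small
\bibitem{PI} R. Atar, I. Keslassy, G. Mendelson, A. Orda and S. Vargaftik. Persistent-idle load-distribution. \emph{Stochastic Systems}, 10, 2020.
\bibitem{ES} A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72, 2012.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
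\bibitem{GTZ1} D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. arXiv:1709.04102.
\bibitem{GTZ2} D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. arXiv:1807.02882.
\bibitem{GTZ3} D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. Stability, memory, and messaging tradeoffs in heterogeneous service systems. arXiv:2007.07219.
\bibitem{HST} J. M. Harrison, T. M. Sellke and A. J. Taylor. Impulse control of Brownian motion. \emph{Mathematics of Operations Research}, 8, 1983.
\bibitem{HC} M. E. Hellman and T. M. Cover. Learning with finite memory. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem{HM} D. Hurtado-Lange and S. T. Maguluri. Transform methods for heavy-traffic analysis. \emph{Stochastic Systems}, 10, 2020.
\bibitem{KL} F. P. Kelly and C. N. Laws. Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. \emph{Queueing Systems}, 13, 1993.
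\bibitem{Lu} Y. Lu, Q. Xie, G. Kliot, A. Geller, J. R. Larus and A. Greenberg. Join-Idle-Queue: A novel load balancing algorithm for dynamically scalable web services. \emph{Performance Evaluation}, 68, 2011.
\bibitem{LZ} Y. Luo and M. Zubeldia. Load balancing policies in heterogeneous systems: Non-monotone stability and heavy-traffic optimality. arXiv:2510.14284.
\bibitem{MSY} S. T. Maguluri, R. Srikant and L. Ying. Heavy traffic optimal resource allocation algorithms for cloud computing clusters. \emph{Performance Evaluation}, 81, 2014.
\bibitem{MK} G. Mendelson and X. Kuang. Load balancing using sparse communication. arXiv:2206.02410.
\bibitem{Stolyar} A. L. Stolyar. Pull-based load distribution in large-scale heterogeneous service systems. \emph{Queueing Systems}, 80, 2015.
\bibitem{TW} Y.-C. Teh and A. R. Ward. Critical thresholds for dynamic routing in queueing networks. \emph{Queueing Systems}, 42, 2002.
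\bibitem{ZSW} X. Zhou, N. Shroff and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908.
\bibitem{ZTS} X. Zhou, J. Tan and N. Shroff. Heavy-traffic delay optimality in pull-based load balancing systems: Necessary and sufficient conditions. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2, 2018.
\bibitem{ZWTSS} X. Zhou, F. Wu, J. Tan, Y. Sun and N. Shroff. Designing low-complexity heavy-traffic delay-optimal load balancing schemes: Theory to algorithms. arXiv:1710.04357, 2017.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}
If two random variables have the same law and an integrable difference, the difference has mean zero. This follows by truncation and dominated convergence. Since increments are bounded and $\E W<\infty$, all linear and quadratic functions of $\Q$ have zero mean drift.

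(a) Write $W^+=W(t+1)$, so that $W^+-U=W+\xi$. Taking means gives $\E U=\epsilon$. Squaring first gives
\[
\epsilon\E W=\tfrac12\E\xi^2+\E[W^+U]-\tfrac12\E U^2,
\]
where $\E U^2\le C\epsilon$. The pooled queue satisfies the same identity with the middle term equal to zero. Subtract the two identities, and note that $c\le\E\xi^2\le C$.

(b) Start in $\B$. With probability at least $c$, the next $K+S_{\max}+1$ slots have no arrivals and each offers service to a given shortest queue. Some service is then unused, while $W$ changes by at most $C$. By stationarity, $\PP(\Q\in\B)\le C\E U$ and $\E[W;\Q\in\B]\le C\E[(W^++1)U]$. Now apply (a).

(c) For $0<\theta\le1$, stationarity gives
\[
\E[e^{-\theta W}]\big(\E e^{-\theta\xi}-1\big)=\E\big[e^{-\theta W^+}(e^{\theta U}-1)\big],\qquad\E e^{-\theta\xi}-1=\theta\epsilon+\Theta(\theta^2).
\]
The right side of the first identity is at most $C\theta\epsilon$. Taking $\theta=1/w$ gives the upper bound.

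That side is also at least $\theta\E[(1-\theta W^+)U]\ge\theta\epsilon(1-C\theta(\Delta+1))$. So $\E e^{-W/w}\ge c\epsilon w$ in the stated range. By the upper bound, the events $W<c_1w$ and $W>C_1w$ contribute at most half of this amount when $c_1$ is small and $C_1$ is large.\qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Run the stationary system, and let $\tau$ be its first boundary slot. Consider the event
\[
E=\big\{c_1w\le W(0)\le C_1w,\quad\tau\le w^2,\quad|W(\tau)-W(0)|\le c_1w/2\big\}.
\]
We claim that $\PP(E)\ge c\epsilon w$. By Lemma~\ref{lem:id}(c), it suffices to bound its conditional probability from below, given an initial state in the stated range.

Up to $\tau$ the system agrees with the free process, which we run for $w^2$ slots. By Donsker's theorem, with probability at least $c$ the centered partial sums of the arrivals stay within $c_1w/8$. Condition on the arrivals and routing. Again by Donsker's theorem, for either prescribed sign, the following has probability at least $c$: the centered partial sums of the total service stay within $c_1w/8$, while the final centered sum of server 1 has that sign and magnitude at least $2C_1w$. Here we use $N\ge2$ and $\nu_i^2>0$.

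On this event $|W(t)-W(0)|\le c_1w/2$ throughout. For one of the two signs, the final free value of $Q_1$ lies outside $[0,2C_1w]$. Some free queue is then negative, so $\tau\le w^2$. This proves the claim.

By Lemma~\ref{lem:id}(b), the expected number of boundary slots $t<2w^2$ with $W(t)\ge c_1w/4$ is at most $C\epsilon wD$. Given $E$, it is therefore at most $CD$. By the strong Markov property at $\tau$, there is a state with $\Q\in\B$ and $c_1w/2\le W\le2C_1w$ from which the next $w^2$ slots contain at most $CD$ such slots in expectation.

Start from this state. Let $\zeta$ be the earliest of three times: $c_0w^2$; the first time that the partial sum of $\xi$ exceeds $c_1w/4$ in absolute value; and the first time that $D'$ boundary slots have been completed. The unused service before $\zeta$ is $O(D')=o(w)$. So $W\le Cw$ up to $\zeta$, and $W\ge c_1w/4$ before $\zeta$.

The third time ends the window with $\PP$-probability at most $CD/D'=o(1)$. By~\eqref{eq:cs}, its $\PP^{\y}$-probability is also $o(1)$. Under $\PP^{\y}$ the mean of $\xi$ is still $-\epsilon$. By Kolmogorov's inequality, the second time ends the window with probability at most $1/4$, if $c_0$ is a small constant independent of $\y$. Hence $\E^{\y}\zeta\ge c_0w^2/2$.\qed

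\section{Proof of Lemma~\ref{lem:soj}}\label{app:soj}
(a) Apply~\eqref{eq:wald} to the cycles of the sojourn with $a=Cw$. Their displacement has mean of norm $\delta_mt_m$ and second moment at least $ct_m$. The mean duration of the sojourn is $t_m\E\kappa$.

(b) We may assume $\gamma>0$. Let $i$ be a shortest queue in the boundary slot before the excursion. Consider an infinite i.i.d.\ sequence of cycles from $m$ that begins with those of the sojourn. Let $Y_j$ be the value of $Q_i$ at the start of the sojourn plus the first $j$ displacements in coordinate $i$. Then $Y_0\le2J$. If cycle $j$ belongs to the sojourn, then $Y_0,\dots,Y_{j-1}\ge0$.

Put $\theta=C_3(\delta_m+\sqrt\gamma)$. The claim is trivial if $\theta J>1$. Otherwise, for $C_3$ large,
\[
\E\big[e^{-\theta X_i};\text{ unmarked}\big]\ge1-\theta\delta_mt_m+c\theta^2t_m-e\gamma t_m\ge1.
\]
Consider the process that equals $e^{-\theta Y_j}$ before the first mark and zero from then on. Stop it at the first mark or the first negative $Y_j$. It is a bounded submartingale. If $p$ is the probability that it stops at a mark, then $e^{-2\theta J}\le(1-p)e^{\theta J}$. So $p\le3\theta J$. The proof under $\PP^{\y}$ is the same.

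(c) Use independent marks with $\gamma=1/h_m(w)$. This is allowed because $t_m\le J^2$ and $\delta_mt_m\le J$ imply $\gamma t_m\le1$. Let $p$ be the probability that the sojourn contains a mark. Its mean duration up to and including the first marked cycle is $p/\gamma$. By (a), the remainder contributes at most $Cph_m(w)$. By (b), the total is at most
\[
CJ\big(\delta_mh_m(w)+\sqrt{h_m(w)}\big)\le CJw.
\]

(d) Let $p$ be the probability that the free process from $m$ reaches $R\setminus\{m\}$ without moving farther than $Cw$. It bounds the probability in question. From any state, $R$ is reached within distance $2J(R)\le w$ with probability at least $1/2$. So from any state, $R\setminus\{m\}$ is reached within distance $(C+1)w$ with probability at least $p/2$. Restarting whenever this distance is exceeded gives $J(R\setminus\{m\})\le C'w/p$.\qed

\section{Proof of Lemma~\ref{lem:corner}}\label{app:corner}
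Write $n=N-1$. All times below lie in one interval of active slots within a run, and $0<x\le w$. A queue of length at least $x$ at time $t$ stays at least $x/2$ during $\mathcal I=[t,\,t+x/(2S_{\max}))$. We prove two claims.
\begin{enumerate}[(A)]
\item If $Q_N(t)\ge x$, then $\mathcal I$ contains at most $C\Lambda^2$ idle slots.
\item Let $0\le j\le n-1$. If at most $j$ of $Q_1(t),\dots,Q_n(t)$ are below $x$, then $\mathcal I$ contains at most $C\Lambda^{j+3}$ idle slots.
\end{enumerate}

For (A), only refill modes occur after the first idle slot of $\mathcal I$. In these modes each of the first $n$ queues has constant positive drift. By regularity, all of them are positive from $C\Lambda^2$ slots later onward.

We prove (B) by induction on $j$. Let $\mathcal S$ be the set of queues $i\le n$ below $x$ at time $t$, and let $t_1$ be the first idle slot of $\mathcal I$. From $t_1$ on, the mode is a drain mode or refill $i$ with $i\in\mathcal S$. Put
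\[
Z=\sum_{i\in\mathcal S}Q_i+\Big(1-\frac1{2n}\Big)Q_N.
\]
Up to $O(\epsilon)$, its drift is at least $\alpha/2$ in drain modes and at least $\alpha(1/(2n)-n\eta)>0$ in these refill modes. By regularity, $Z(t_1+u)\ge cu$ whenever $u\ge C\Lambda^2$ and $t_1+u\in\mathcal I$.

At such a time, either $Q_N\ge c'u$ or some queue in $\mathcal S$ is at least $c'u$. We may take $c'$ so small that $c'u\le x/2$. In the first case (A) applies. The second case cannot occur if $j=0$, and otherwise the induction hypothesis applies. Either way, the next $c''u$ slots contain at most $C\Lambda^{j+2}$ idle slots. After its first $C\Lambda^2$ slots, the part of $\mathcal I$ from $t_1$ on is covered by $O(\Lambda)$ such intervals. This proves (B).

Finally, at every time in a run some queue is at least $w/(2N)$. So (A), or (B) with $j=n-1$, bounds the number of idle slots among the next $cw$ slots by $C\Lambda^{N+1}$. A bounded number of these intervals covers $w$ slots.\qed

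\end{document}
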